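# Inference Without Ergodicity in Time-Since-Infection Models: Joint Estimation of Transmission, Infectiousness, and Hospitalization Propensity

Claude

*Autonomous unpublished manuscript*

## Summary

Time-since-infection (TSI) models were recently extended to describe incidence and hospital admissions together, with parameters fitted by composite likelihood. The available limit theory treats the infectiousness function and the hospitalization propensity as known, and it assumes an ergodicity condition. We study the Poisson TSI model with a stable first-order autoregression for the log reproduction number, bounded exogenous covariates, and positive infectiousness and hospitalization weights on known finite ranges. In this model the ergodicity condition never holds. We remove it and allow both sets of weights to be unknown. On the non-extinction set, the propensity estimator is strongly consistent and asymptotically normal, with an explicit sandwich covariance. Consistency and joint normality extend to the regression coefficients and the infectiousness function under an excitation condition. If the covariates have bounded conditional densities and a nonzero effect, this condition holds for almost every covariate path that permits survival. Finally, the full likelihood of the admissions given incidence is locally asymptotically normal. A one-step correction attains the resulting efficiency bound, which the composite likelihood estimator can fail to do.

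*Key words:* Composite likelihood function; Hospitalization propensity; Local asymptotic normality; Non-ergodic inference.

## 1. Introduction

Planning during an outbreak requires knowing how quickly infection spreads, when infected people are contagious, and how many of them will need a hospital bed. TSI models address these questions with daily surveillance counts. Their estimates are most useful when accompanied by valid measures of uncertainty.

The modern use of TSI models owes much to Fraser (2007) and Cori and others (2013). White and Pagano (2008) estimated the reproduction number and the serial interval together. Quick and others (2021) and Shi and others (2022) linked the reproduction number to covariates. Shi, Zhou and Huang (2024), hereafter SZH, added hospital admissions and proposed a composite likelihood. Their Theorems 3 and 4 give strong consistency and asymptotic normality of the regression coefficients.

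Those theorems have three limitations. They take the infectiousness function and the hospitalization propensity as known, although the method is designed to estimate both. They assume ergodicity and, for normality, four further conditions adapted from Kaufmann (1987). They also leave open how much information the composite likelihood loses.

To our knowledge, other work does not close these gaps. Goldwasser and others (2025) use a related Poisson-binomial likelihood and its approximations to deconvolve severity rates. Whitehouse and others (2023) prove consistency of an approximate likelihood as the population size grows. The long-time results of Baldassarri and others (2026) and Lalovic and others (2026) concern ergodic processes, obtained through immigration and through conditioning a finite chain, respectively. The stochastic regression theory of Lai and Wei (1982) and Chen and others (1999) requires the smallest design eigenvalue to dominate the logarithm of the largest. For admissions, this can fail even with a constant reproduction number (Section 4).

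This study works with bounded exogenous covariates, a stable autoregression, and positive weights. On the non-extinction set, we: 1) prove consistency and normality of the propensity estimator with no further condition on the covariates; 2) prove joint consistency and normality of all parameters under an excitation condition, which we verify for covariates with bounded conditional densities and a nonzero effect; and 3) derive the efficiency bound of the full admission likelihood and attain it. We assume neither ergodicity, nor a Lindeberg condition, nor a particular growth rate.

## 2. Methods

### 2.1 Model and Notations

We use the model of SZH in the form covered by their Theorems 3 and 4. Let $I_r$ and $H_r$ count infections and admissions on day $r$, observed for $0\le r\le t$. The initial values $I_0\ge1$ and $R_0>0$ are known constants, $I_r=0$ for $r<0$, and $\mathcal F_r=\sigma(I_0,\dots,I_r)$. For $r\geq1$,

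$$
I_r\mid\mathcal F_{r-1}\sim\mathrm{Poisson}(\mu_r),\qquad \mu_r=R_r\sum_{s=1}^{\eta}\omega_sI_{r-s},\qquad \log R_r=Z_r^T\beta+\theta_0+\theta_1\log R_{r-1},\tag{2.1}
$$

where $\sum_s\omega_s=1$. The covariates $Z_r\in\mathbb R^d$ are exogenous: they are fixed, or drawn in advance and conditioned on. Given $\mathcal F_\infty$, the infection cohorts are hospitalized independently, with

$$
(h_{r,-1},h_{r,0},\dots,h_{r,\tilde\eta})\sim\mathrm{Multinomial}(I_r;\tilde\omega_{-1},\tilde\omega_0,\dots,\tilde\omega_{\tilde\eta}),\qquad H_r=\sum_{s=0}^{\tilde\eta}h_{r-s,s}.\tag{2.2}
$$

The index $-1$ means never hospitalized. The $h_{r,s}$ are unobserved, and $\eta,\tilde\eta$ are known.

Put $k=\tilde\eta+1$. The parameter is $\gamma=(\psi,p)\in\Gamma=\Psi\times\mathcal P$, where

$$
\psi=(\beta,\theta_0,\theta_1,\omega_1,\dots,\omega_{\eta-1}),\qquad p=(\tilde\omega_0,\dots,\tilde\omega_{\tilde\eta})^T.
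$$

Functions of the parameter written without an argument are evaluated at the true value $\gamma_0=(\psi_0,p_0)$.

### 2.2 Composite Likelihood Function

Let $n_r=(I_r,\dots,I_{r-\tilde\eta})^T$, and let $N_r$ be the sum of its entries. Days with $N_r=0$ are omitted from all formulas for admissions. For a vector $n$ of $k$ counts, let $f_n(\cdot\,;p)$ be the mass function of a sum of independent binomial variables with sizes $n$ and success probabilities $p$.

The composite log-likelihood of SZH is $\ell_C=\sum_r\log\mathbb P(H_r,I_r\mid\mathcal F_{r-1})$. Conditioning each term on $I_r$ gives, up to a constant,

$$
\ell_C(\gamma)=\ell_I(\psi)+\ell_H(p),\qquad \ell_I(\psi)=\sum_{r=1}^t\{I_r\log\mu_r(\psi)-\mu_r(\psi)\},\qquad \ell_H(p)=\sum_{r=0}^t\log f_{n_r}(H_r;p).\tag{2.3}
$$

The first term is an exact log-likelihood. The second ignores dependence between nearby days.

## 3. Inference

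### 3.1 Estimation

Let $\hat\gamma=(\hat\psi,\hat p)$ be a measurable global maximizer of $\ell_C$ on $\Gamma$. The information matrix for transmission is

$$
J_t(\psi)=\sum_{r\le t:\,\mu_r>0}\nabla\mu_r(\psi)\nabla\mu_r(\psi)^T/\mu_r(\psi).
$$

For admissions, let $b$ be the matrix with rows $b_r^T=n_r^T/\sqrt{N_r}$, and put $B_t=b^Tb$. Let $e(p)$ have entries $(H_r-n_r^Tp)/\sqrt{N_r}$. Its covariance $S(p)$ under $p$, given incidence, is the banded matrix with entries

$$
S_{rr}=\sigma_r^2=\sum_{s=0}^{\tilde\eta}\frac{I_{r-s}\tilde\omega_s(1-\tilde\omega_s)}{N_r},\qquad S_{r,r+j}=-\sum_{s=0}^{\tilde\eta-j}\frac{I_{r-s}\tilde\omega_s\tilde\omega_{s+j}}{\sqrt{N_rN_{r+j}}}\quad(j\ge1).
$$

Let $T(p)$ be its diagonal part, and write $S_v,T_v$ for derivatives in direction $v\in\mathbb R^k$. Define three symmetric matrices, each a function of $p$, by

$$
\begin{aligned}
v^TA_tv&=(bv)^TT^{-1}bv+\tfrac12\operatorname{tr}\{(T^{-1}T_v)^2\},\\
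v^TV_tv&=(bv)^TT^{-1}ST^{-1}bv+\tfrac12\operatorname{tr}\{(T^{-2}T_vS)^2\},\\
v^T\mathcal I_tv&=(bv)^TS^{-1}bv+\tfrac12\operatorname{tr}\{(S^{-1}S_v)^2\}.
\end{aligned}
$$

Following Le Cam's one-step principle, we also define

$$
\check p=\hat p+\mathcal I_t(\hat p)^{-1}\nabla\ell_G(\hat p),\qquad \ell_G(p)=-\tfrac12\log\det S(p)-\tfrac12e(p)^TS(p)^{-1}e(p).\tag{3.1}
$$

### 3.2 Asymptotic Properties

Let $\mathcal E=\{I_r=0\text{ for all large }r\}$ and $\mathcal E_{none}=\mathcal E^c$. Write $m_r=\mathbb EI_r$ and $M_t=\sum_{r=1}^tm_r$. All proofs are in the Supplementary Materials below.

**Condition 1 (Boundedness).** The sequence $(Z_r)$ is bounded. The set $\Gamma$ is compact and has $\gamma_0$ in its interior. Throughout $\Gamma$, we have $|\theta_1|<1$, $\omega_s>0$ for $1\le s\le\eta$, and $\tilde\omega_s>0$ for $-1\le s\le\tilde\eta$.

The ergodicity condition of SZH requires $t^{-1}\sum_{r\le t}\mu_r$ to converge almost surely to $M_{t_0}/t_0\in(0,\infty)$ for some $t_0$. Our first result shows that it must be replaced.

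**Proposition 1 (Failure of ergodicity).** *Under Condition 1, almost surely, $t^{-1}\sum_{r\le t}\mu_r$ tends to $0$ on $\mathcal E$ and to $\infty$ on $\mathcal E_{none}$.*

Estimating $\psi$ requires some variation in the covariates. For example, $Z_r\equiv0$ leaves $\beta$ unidentified. We express this requirement through the mean epidemic curve. Put

$$
\bar D_r(\psi)=\log\Big\{R_r(\psi)\sum_{s=1}^\eta\omega_sm_{r-s}\big/m_r\Big\},
$$

where the $\omega_s$ are those of $\psi$. Then $\bar D_r(\psi_0)=0$.

**Condition 2 (Excitation).** For each $\delta>0$ and all sufficiently large $t$,

$$
\sum_{r=1}^tm_r\bar D_r(\psi)^2\ge M_t^{1-\delta}|\psi-\psi_0|^2\quad\text{for all }\psi\in\Psi.
$$

This condition does not involve the random counts. It can be verified without stationarity or independence of the covariates.

**Proposition 2 (Sufficient condition for excitation).** *Assume Condition 1 and that the true $\beta$ is nonzero. Suppose the $Z_r$ lie in a fixed compact set and have uniformly bounded Lebesgue densities conditional on $Z_1,\dots,Z_{r-1}$. Then, for almost every covariate path, either extinction is certain or Condition 2 holds.*

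For example, the proposition covers any bounded deterministic sequence perturbed by independent uniform noise of a fixed, arbitrarily small width.

**Theorem 1 (Strong consistency).** *Assume Condition 1 and $\mathbb P(\mathcal E_{none})>0$. The following hold almost surely on $\mathcal E_{none}$.*

*(a) We have $(\hat p-p_0)^TB_t(\hat p-p_0)=O(\log t)$ and $|\hat p-p_0|=O\{(\log t/t)^{1/2}\}$.*

*(b) If Condition 2 also holds, then for every $\delta>0$,*

$$
|\hat\psi-\psi_0|+\sup_r|R_r(\hat\psi)-R_r|=O\Big\{\Big(\sum_{r\le t}I_r\Big)^{-1/2+\delta}\Big\}.
$$

**Theorem 2 (Asymptotic normality).** *Assume Condition 1 and $\mathbb P(\mathcal E_{none})>0$.*

*(a) Conditional on almost every incidence path in $\mathcal E_{none}$,*

$$
V_t(\hat p)^{-1/2}A_t(\hat p)(\hat p-p_0)\xrightarrow{d}N(0,\mathrm{Id}).
$$

*(b) If Condition 2 also holds, then under either $\mathbb P(\cdot\mid\mathcal E_{none})$ or $\mathbb P(\cdot\mid I_t>0)$,*

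$$
\begin{pmatrix}J_t(\hat\psi)^{1/2}(\hat\psi-\psi_0)\\ V_t(\hat p)^{-1/2}A_t(\hat p)(\hat p-p_0)\end{pmatrix}\xrightarrow{d}N(0,\mathrm{Id}).
$$

If $\omega$ is known, the same proofs apply after deleting it from $\psi$. The matrix $J_t$ is then the one in Theorem 4 of SZH. Their consistency and normality conclusions therefore hold on $\mathcal E_{none}$ under our conditions.

Let $L_t(p)$ be the exact joint likelihood of $H_0,\dots,H_t$ given incidence.

**Theorem 3 (Efficiency).** *Assume Condition 1 and $\mathbb P(\mathcal E_{none})>0$. Put $\Delta_t=\mathcal I_t^{-1/2}\nabla\ell_G(p_0)$. Conditional on almost every incidence path in $\mathcal E_{none}$, we have $\Delta_t\xrightarrow{d}N(0,\mathrm{Id})$ and, for every bounded sequence $\alpha_t\in\mathbb R^k$,*

$$
\log\frac{L_t(p_0+\mathcal I_t^{-1/2}\alpha_t)}{L_t(p_0)}=\alpha_t^T\Delta_t-\tfrac12|\alpha_t|^2+o_P(1).\tag{3.2}
$$

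*Moreover, $\mathcal I_t(\hat p)^{1/2}(\check p-p_0)=\Delta_t+o_P(1)$.*

Equation (3.2) is local asymptotic normality. Consider any bounded continuous loss with convex symmetric sublevel sets, applied to the estimation error multiplied by $\mathcal I_t^{1/2}$. By Hájek's theorem (Ibragimov and Has'minskii, 1981, Section II.12), the local asymptotic minimax risk is at least the expected loss of $N(0,\mathrm{Id})$. By Le Cam's third lemma, $\check p$ attains this bound.

## 4. An Analytical Example

We show that the exponent $1/2$ in Theorem 1(a) cannot be improved in general, and that $\hat p$ can be inefficient. Take $\eta=\tilde\eta=1$, $R_r\equiv R>1$ and $p_0=(q,q)^T$ with $0<q<1/2$. Use the basis

$$
v=t^{-1/2}(1,-R)^T,\qquad v'=R^{-t/2}(1,1)^T.
$$

On $\mathcal E_{none}$, the ratio $I_r/R^r$ has a positive limit (Lemma 1 below). The martingale strong law for the variables $(I_r-\mu_r)/\sqrt{\mu_r}$ gives, almost surely,

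$$
|bv|^2\to\frac R{1+R},\qquad \sum_{r<t}(b_r^Tv)(b_{r+1}^Tv)\to0,\qquad \max_{r\le t}|b_r^Tv|\to0.
$$

Also $|bv'|\asymp1$ and $\sum_r|b_r^Tv'|=O(1)$. Since $S$ is banded and $S^{-1}$ has banded approximations, see (S.12), the matrices $A_t,V_t,\mathcal I_t$ are asymptotically diagonal in this basis.

Here $T=q(1-q)\mathrm{Id}$. As $r\to\infty$, the entries $S_{r,r+1}$ converge, $\sqrt t\,(T_v)_{rr}\to0$, and

$$
\sqrt t\,(S_v)_{r,r+1}\to a:=\frac{q(R-1)\sqrt R}{1+R}>0.
$$

Hence $v^TA_tv$ and $v^TV_tv$ both tend to $i_C=R/\{(1+R)q(1-q)\}$. By Theorem 2(a), the first coordinate of $\sqrt t(\hat p-p_0)$ converges to $N(0,1/i_C)$. The Cauchy–Schwarz inequality and $S\le\mathrm{Id}$ give

$$
v^T\mathcal I_tv\ge\frac{|bv|^4}{(bv)^TS\,bv}+\tfrac12\operatorname{tr}(S_v^2)\to i_C+a^2.
$$

The one-step estimator of $\tilde\omega_0$ thus has strictly smaller asymptotic variance. Since $v^T\mathcal I_tv$ is bounded, the local minimax rate is still $t^{-1/2}$, although the number of cases grows exponentially.

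## 5. Discussion

The results justify Wald confidence regions when the infectiousness function and the hospitalization propensity are estimated along with the covariate effects. The conclusions about $p$ use only that $R_r$ is nonrandom and bounded away from zero and infinity. They remain valid if the regression for $R_r$ is misspecified.

The factorization (2.3) also shows that $\hat\psi$ is the maximum likelihood estimator from incidence alone. In model (2.1)–(2.2), admissions therefore do not change the fitted reproduction number. Any such gain requires a further link between the two series, such as a reporting model.

Our results concern the global maximizer and do not address whether a Monte Carlo EM algorithm finds it. They do not cover unbounded covariates, feedback from counts to $R_r$, or zero weights. We do not claim that Condition 2 is necessary.

## Supplementary Materials

These materials contain: (i) growth properties of incidence; (ii) verification of excitation; (iii) the analysis of the transmission parameters; (iv) two lemmas on admissions; (v) the analysis of the composite propensity estimator; and (vi) the efficiency proof.

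Condition 1 is assumed throughout. Positive constants $c,C$ may change between lines and never depend on $r$ or $t$. In almost sure statements they may depend on the sample point. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\varepsilon_r=I_r-\mu_r$. The strict inequalities in Condition 1 define an open convex set. We can therefore fix bounded open convex sets $\Psi'\supset\Psi$ and $\mathcal P'\supset\mathcal P$ whose closures satisfy them.

For sequences of positive definite matrices of fixed size, write $A\simeq A'$ if $A^{-1/2}A'A^{-1/2}\to\mathrm{Id}$. We use the known fact (see Mathias, 1997) that

$$
A\simeq A'\quad\Longrightarrow\quad A'^{1/2}A^{-1/2}\to\mathrm{Id}.\tag{S.1}
$$

Indeed, $X=A'^{1/2}-A^{1/2}$ satisfies $A'^{1/2}X+XA^{1/2}=A'^{1/2}FA^{1/2}$ with $F\to0$. In the eigenbases of $A'$ and $A$, each entry of $XA^{-1/2}$ is the corresponding entry of $F$ times a number in $(0,1)$.

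### S.1 Growth of incidence

The survival criterion and martingale limit below are of the type established by Dolgopyat and others (2018) and Kersting (2020). We give a direct proof for this model.

**Lemma 1.** *We have $m_{r+1}\asymp m_r$, and $\mathbb P(\mathcal E_{none})>0$ if and only if $\sum_r1/m_r<\infty$. In that case $M_t\ge ct^2$ and, almost surely, $w_r=I_r/m_r$ converges to a finite limit $W$ with $\{W>0\}=\mathcal E_{none}$. Moreover, for some $\epsilon>0$,*

$$
\sum_{r\le t}m_r(w_r-w_{r-1})^2=O(M_t^{1-\epsilon})\quad\text{almost surely}.\tag{S.2}
$$

*Proof.* Condition 1 gives $R_r\asymp1$. The recursion $m_r=R_r\sum_s\omega_sm_{r-s}$ first gives $m_r\ge cm_{r-1}$ and then $m_r\le Cm_{r-1}$. For $r\ge\eta$,

$$
w_r=\sum_{s=1}^\eta a_{r,s}w_{r-s}+\varepsilon_r/m_r,\qquad a_{r,s}=R_r\omega_sm_{r-s}/m_r\ge c,\qquad\sum_sa_{r,s}=1.
$$

Start the noiseless recursion from $\eta$ values with minimum $y_-$ and maximum $y_+$. The next $\eta$ values, and hence all later ones, lie in $[y_-+c^\eta(y_+-y_-),y_+]$. The recursion therefore converges at a uniform geometric rate $\varrho<1$.

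For $r\geq\eta$, put $W_r=\lim_n\mathbb E(w_n\mid\mathcal F_r)$. This bound and linearity give

$$
W_r\asymp\max_{0\le s<\eta}w_{r-s}\asymp\mu_{r+1}/m_{r+1},\qquad W_{r+1}-W_r=G_{r+1}\varepsilon_{r+1}/m_{r+1},
$$

with nonrandom $G_r\in[c^\eta,1]$. Also, $w_r-W_r$ is a linear combination of the $\varepsilon_j/m_j$, $j\le r$, with nonrandom coefficients $O(\varrho^{r-j})$. Since $\mathbb E\varepsilon_j^2=m_j$,

$$
\mathbb E(w_r-W_r)^2+\mathbb E(w_r-w_{r-1})^2\le C\sum_{j\le r}\varrho^{r-j}/m_j.\tag{S.3}
$$

Let $\lambda_r\ge0$ be the least constant such that $\mathbb P(\mathcal E\mid\mathcal F_r)\ge e^{-\lambda_rW_r}$ almost surely. The probability of no infections in the next $\eta$ days shows that $\lambda_r\le Cm_r$. With $y=\lambda_rG_r/m_r\le C$, the Poisson Laplace transform yields

$$
\mathbb P(\mathcal E\mid\mathcal F_{r-1})\ge\exp\{-\lambda_rW_{r-1}+\mu_r(e^{-y}-1+y)\}\ge\exp\Big\{-\frac{\lambda_rW_{r-1}}{1+c\lambda_r/m_r}\Big\}.
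$$

If survival is possible, all $\lambda_r$ are positive and $1/\lambda_{r-1}\ge1/\lambda_r+c/m_r$. Thus $\zeta_r:=\sum_{j>r}1/m_j\le C/\lambda_r<\infty$.

Conversely, suppose $\zeta_r<\infty$. Then $W_r$ is an $L^2$-bounded martingale whose limit $W$ has mean one. By (S.3), $w_r\to W$ almost surely, so $\{W>0\}\subset\mathcal E_{none}$ and survival is possible. Since $\operatorname{Var}(W\mid\mathcal F_r)\le CW_r\zeta_r$, the Cauchy–Schwarz inequality gives

$$
\mathbb P(W>0\mid\mathcal F_r)\ge W_r/(W_r+C\zeta_r).
$$

On $\mathcal E_{none}$, Lévy's zero–one law forces $\lambda_rW_r\to\infty$, and hence $W_r/\zeta_r\to\infty$. A second application of that law gives $W>0$.

Finally, $M_t\ge ct^2$ by the Cauchy–Schwarz inequality. We have both $m_j\ge c$ and $m_j\ge C^{-(r-j)}m_r$. Choose $a\in(0,1)$ with $\varrho C^a<1$. Interpolating between these two bounds shows that (S.3) is $O(m_r^{-a})$. Considering separately $m_r\ge M_r^{1/3}$ and $m_r<M_r^{1/3}$ gives, for large $r$,

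$$
m_r^{1-a}M_r^{-1+a/4}\le m_rM_r^{-1-a/12}+M_r^{-2/3}.
$$

The right side is summable. Hence $\sum_rm_r(w_r-w_{r-1})^2M_r^{-1+a/4}<\infty$ almost surely, which proves (S.2). ∎

*Proof of Proposition 1.* On $\mathcal E$, eventually $\mu_r=0$. On $\mathcal E_{none}$, Lemma 1 gives $\mu_r\sim Wm_r\to\infty$. ∎

The next lemma shows that Poisson fluctuations alone separate the admission delays. Its Gaussian step follows Sankar and others (2006).

**Lemma 2.** *Almost surely on $\mathcal E_{none}$, $\liminf_t\lambda_{\min}(B_t)/t>0$.*

*Proof.* Condition on $\mathcal F_r$ and put $\nu=\mu_{r+1}$. For $1\le j\le k^2$, we have $\nu_j:=\mathbb E(I_{r+j}\mid\mathcal F_r)\asymp\nu$. The vector $(I_{r+j}-\nu_j)_j$ is the image of $(\varepsilon_{r+j})_j$ under a nonrandom unit triangular matrix with bounded entries. In particular, $\operatorname{Var}(\mu_{r+j}\mid\mathcal F_r)\le C\nu$. Successive conditioning in the Poisson characteristic function shows that $(\varepsilon_{r+j}/\sqrt{\nu_j})_j$ converges to $N(0,\mathrm{Id})$ as $\nu\to\infty$, uniformly in $r$ and the past.

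Let $X$ have rows $n_{r+k}^T,n_{r+2k}^T,\dots,n_{r+k^2}^T$. Each of $I_{r+1},\dots,I_{r+k^2}$ appears exactly once in $X$. Thus $X/\sqrt\nu$ is within Prokhorov distance $o(1)$ of a Gaussian matrix whose entries have joint covariance at least $c\,\mathrm{Id}$.

For this Gaussian matrix, each row has covariance at least $c\,\mathrm{Id}$ given the other rows. Its distance from their span is therefore at most $\epsilon$ with probability at most $C\epsilon$, whatever the mean. The least singular value is at least $k^{-1/2}$ times the smallest such distance, and is a Lipschitz function of the matrix. Hence there are $\epsilon,\nu_0>0$ such that

$$
\mathbb P\{\lambda_{\min}(X^TX)\ge\epsilon\mu_{r+1}\mid\mathcal F_r\}\ge\tfrac12\quad\text{when }\mu_{r+1}\ge\nu_0.
$$

Apply this at $r=0,k^2,2k^2,\dots$. On $\mathcal E_{none}$, eventually $\mu_{r+1}\ge\nu_0$ and $N_{r+j}\le C\mu_{r+1}$ for $1\le j\le k^2$. By the strong law for bounded martingale differences, the blocks contributing at least $(\epsilon/C)\mathrm{Id}$ to $B_t$ have lower density at least $1/2$. ∎

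### S.2 Proof of Proposition 2

Let $\bar x_r$ be $(m_{r-1},\dots,m_{r-\eta})^T$ normalized to sum to one, and let $\omega^0$ be the true infectiousness vector. Then

$$
\bar D_r(\psi)=\log\{R_r(\psi)/R_r\}+\log(\omega^T\bar x_r/\omega^{0T}\bar x_r).\tag{S.4}
$$

Derivatives of each order in $(\psi,\bar x_r)$ are bounded, uniformly in $r$ and the covariate path, for $\psi\in\overline{\Psi'}$ and $\bar x_r$ in the simplex.

Write $\psi=\psi_0+\rho v\in\overline{\Psi'}$ with $\rho\ge0$ and $|v|=1$. These pairs $(\rho,v)$ form a compact set $\mathcal K$. Define

$$
Y_r(\rho,v)=\int_0^1v^T\nabla\bar D_r(\psi_0+s\rho v)\,ds.
$$

This equals $\bar D_r(\psi)/\rho$ for $\rho>0$ and is uniformly Lipschitz on $\mathcal K$. Let $v_\beta,v_0,v_1,v_\omega$ be the induced directions of $\beta,\theta_0,\theta_1,\omega$. The entries of $v_\omega\in\mathbb R^\eta$ sum to zero. We have

$$
Y_r=d_r+\phi_\rho\Big(\frac{v_\omega^T\bar x_r}{\omega^{0T}\bar x_r}\Big),\qquad d_r=\theta_1d_{r-1}+v_\beta^TZ_r+v_0+v_1\log R_{r-1},\qquad d_0=0.
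$$

Here $\theta_1$ is the coordinate of $\psi$, $\phi_\rho(y)=\rho^{-1}\log(1+\rho y)$, and $\phi_0(y)=y$.

*Step 1: one block.* Put $L=\eta+1$. The vector $(Y_{r+1},\dots,Y_{r+L})$ is a continuous function of $z=(Z_{r+1},\dots,Z_{r+L})\in\mathbb R^{dL}$ and of the state $(\rho,v,d_r,\log R_r,\bar x_{r+1})$. The state lies in a fixed compact set, and the function is real analytic in $z$.

Suppose it vanishes identically in $z$ for some state. The $\phi_\rho$ terms are bounded and the $d_{r+j}$ are affine in $z$, so each $d_{r+j}$ is constant. Taking $j=1$ gives $v_\beta=0$. Taking $j=2$ gives $v_1=0$, because the true $\beta$ is nonzero. For the same reason, $R_{r+1},\dots,R_{r+\eta}$ take arbitrary positive values as $z$ varies, so $\bar x_{r+L}$ ranges over the open simplex. Constancy of the last $\phi_\rho$ term makes $v_\omega$ proportional to $\omega^0$, and hence zero. Now $d_{r+1}=d_{r+2}=0$ gives $v_0=0$. This contradicts $|v|=1$.

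The zero set in $z$ is therefore Lebesgue null for every state. By compactness and the reverse Fatou lemma, the measure of $\{\max_j|Y_{r+j}|\le2\epsilon\}$ within the compact range of $z$ tends to zero with $\epsilon$, uniformly in the state. The density bound gives

$$
\mathbb P\Big(\max_{1\le j\le L}|Y_{r+j}|\le2\epsilon\ \Big|\ Z_1,\dots,Z_r\Big)\le q(\epsilon),\qquad q(\epsilon)\to0\text{ as }\epsilon\to0.
$$

*Step 2: all blocks.* Fix $\delta>0$, put $l_r=L\lceil\delta\log r\rceil$, and choose $\epsilon$ with $q(\epsilon)\le e^{-2/\delta}$. For fixed $(\rho,v)$ and large $r$, the probability that $|Y_j|\le2\epsilon$ throughout $(r-l_r,r]$ is at most $r^{-2}$. Apply the Borel–Cantelli lemma on a sufficiently fine finite net of $\mathcal K$. Almost surely there is $r_1$ such that, for every $r>r_1$ and every $(\rho,v)$, some $j\in(r-l_r,r]$ has $|Y_j|\ge\epsilon$.

For this $j$ we have $m_j\ge C^{-l_r}m_r$, with $C$ independent of $\delta$. Each $j$ is used by at most $l_t$ days $r\le t$. Hence

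$$
\inf_{\mathcal K}\sum_{j\le t}m_jY_j^2\ge\epsilon^2l_t^{-1}C^{-l_t}(M_t-M_{r_1}).
$$

If survival is possible, then $M_t\ge ct^2$. The right side then eventually exceeds $M_t^{1-C'\delta}$, with $C'$ independent of $\delta$. Letting $\delta\to0$ along a sequence proves Condition 2. ∎

### S.3 The transmission parameters

Assume Condition 2 and $\mathbb P(\mathcal E_{none})>0$. Put $D_r(\psi)=\log\{\mu_r(\psi)/\mu_r\}$, with $D_r=0$ if $\mu_r=0$. When $\mu_r>0$, this is (S.4) with $\bar x_r$ replaced by the normalized vector $x_r\propto(I_{r-1},\dots,I_{r-\eta})^T$.

On $\mathcal E_{none}$ we have $w_r\to W>0$, so $|x_r-\bar x_r|\le C\sum_{s=1}^{\eta-1}|w_{r-s}-w_{r-s-1}|$ for large $r$. By (S.2),

$$
\sum_{r\le t}m_r\sup_{\Psi'}|\nabla D_r-\nabla\bar D_r|^2=O(M_t^{1-\epsilon}).\tag{S.5}
$$

*Proof of Theorem 1(b).* With $X_t(\psi)=\sum_{r\le t}\varepsilon_rD_r(\psi)$,

$$
\ell_I(\psi)-\ell_I(\psi_0)=X_t(\psi)-\sum_{r\le t}\mu_r\{e^{D_r(\psi)}-1-D_r(\psi)\}.\tag{S.6}
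$$

Fix $0<\delta<\epsilon$. On $\mathcal E_{none}$ we have $\inf_r\mu_r/m_r>0$. Since the $D_r$ are bounded, Condition 2 and (S.5) show that the last sum is at least $cM_t^{1-\delta}|\psi-\psi_0|^2$ on $\Psi$ for large $t$.

We control $X_t$ by a Hilbert space martingale, as in Lai (1994). Use an $L^2$ Sobolev space on $\Psi'$ of order greater than $2+\dim(\psi)/2$. The partial sums of $\sum_r\varepsilon_rD_r/M_r^{1/2+\delta}$ form an $L^2$-bounded martingale in this space, because $\sum_rm_r/M_r^{1+2\delta}<\infty$. By Kronecker's lemma and Sobolev embedding, $X_t$ and its first two derivatives are almost surely $o(M_t^{1/2+\delta})$, uniformly on $\Psi'$.

Since $X_t(\psi_0)=0$ and (S.6) is nonnegative at $\hat\psi$, we obtain $|\hat\psi-\psi_0|=O(M_t^{-1/2+2\delta})$. The claim follows because $\sum_{r\le t}I_r\sim WM_t$ and the $R_r(\cdot)$ are uniformly Lipschitz. ∎

*Normality of $\hat\psi$.* Let $g_r=\nabla D_r(\psi_0)$, $\bar g_r=\nabla\bar D_r(\psi_0)$ and $\bar J_t=\sum_{r\le t}m_r\bar g_r\bar g_r^T$. Letting $\psi\to\psi_0$ in Condition 2 gives $\bar J_t\ge M_t^{1-\delta}\mathrm{Id}$ eventually, for each $\delta>0$. By (S.5) and $\mu_r/m_r\to W$,

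$$
\bar J_t^{-1/2}J_t\bar J_t^{-1/2}\to W\,\mathrm{Id}\quad\text{almost surely}.\tag{S.7}
$$

This also holds on $\mathcal E$, where $J_t$ is bounded and $W=0$.

We use the product argument for stable convergence (Hall and Heyde, 1980, Chapter 3), with the exact Poisson transform in place of a Lindeberg condition. Fix $v$ and put $a_r=v^T\bar J_t^{-1/2}g_r$. Then $\max_r|a_r|\to0$ uniformly, and $\sum_{r\le t}\mu_ra_r^2\to W|v|^2$. Fix $K$, and replace $a_r$ by zero from the first $r$ at which $\sum_{j\le r}\mu_ja_j^2>K$. The resulting coefficients are predictable. Put

$$
\Pi_t=\exp\sum_{r\le t}\{ia_r\varepsilon_r-\mu_r(e^{ia_r}-1-ia_r)\}.
$$

Each factor has conditional mean one, and $|\Pi_t|\le e^{K/2}$. For fixed $j$, $\mathbb E(\Pi_t\mid\mathcal F_j)$ is the product of the first $j$ factors and tends to one. By approximation, $\mathbb E(Y\Pi_t)\to\mathbb EY$ for every bounded $\mathcal F_\infty$-measurable $Y$.

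On $\{W|v|^2<K\}$ the truncation is eventually inactive, and

$$
\Pi_t-\exp\{iv^T\bar J_t^{-1/2}\nabla\ell_I(\psi_0)+W|v|^2/2\}\to0.
$$

Replace $Y$ by $Ye^{-W|v|^2/2}\mathbf 1\{W|v|^2<K\}$ and let $K\to\infty$. It follows that $\bar J_t^{-1/2}\nabla\ell_I(\psi_0)$ converges stably to $\sqrt W$ times an independent standard normal vector. By (S.1) and (S.7), $J_t^{-1/2}\nabla\ell_I(\psi_0)\to N(0,\mathrm{Id})$ under $\mathbb P(\cdot\mid\mathcal E_{none})$.

Differentiating (S.6) shows that $-\nabla^2\ell_I(\psi)$ and $J_t(\psi)$ both equal $J_t+O(M_t^{3/4})$ on $|\psi-\psi_0|\le M_t^{-1/4}$. On $\mathcal E_{none}$, this ball eventually contains $\hat\psi$, and $M_t^{3/4}=o\{\lambda_{\min}(J_t)\}$. Expanding the score equation gives

$$
J_t(\hat\psi)^{1/2}(\hat\psi-\psi_0)=J_t^{-1/2}\nabla\ell_I(\psi_0)+o_P(1)\xrightarrow{d}N(0,\mathrm{Id}).\tag{S.8}
$$

### S.4 Two lemmas on admissions

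From now on we condition on an incidence path in $\mathcal E_{none}$, and Condition 2 is not assumed. By Lemmas 1 and 2, we may suppose that

$$
I_r\le C^{r+1},\qquad\sum_r(1+I_r)^{-1}<\infty,\qquad B_t\ge ct\,\mathrm{Id}\quad\text{for large }t.
$$

Write $\|v\|_t=|bv|$, so that $|v|\le Ct^{-1/2}\|v\|_t$. Call a nonrandom sequence $v=v_t$ *local* if $\|v\|_t=O(1)$. For a local sequence, the weights $(b_r^Tv)^2+|v|^2$, $r\le t$, have bounded sum and each tends to zero. Hence

$$
\sum_{r\le t}\delta_r\{(b_r^Tv)^2+|v|^2\}\to0\quad\text{whenever }\delta_r\to0.\tag{S.9}
$$

For each nonempty cohort, put $\xi_j=\{(h_{j,0},\dots,h_{j,\tilde\eta})^T-I_jp_0\}/\sqrt{I_j}$. These vectors are independent and centered, with uniformly bounded moments of each order. Their covariance is $\Sigma(p_0)$, where $\Sigma(p)=\operatorname{diag}(p)-pp^T$.

Since $e_r=\sum_s(I_{r-s}/N_r)^{1/2}\xi_{r-s,s}$, we have $e=O\xi$ for a matrix $O$ with orthonormal rows, and $S(p)=O\{\mathrm{Id}\otimes\Sigma(p)\}O^T$. Consequently, $S(p)$ and $T(p)$ lie between $c\,\mathrm{Id}$ and $\mathrm{Id}$ on $\mathcal P'$. Their derivatives, and those of their inverses, are bounded in operator norm.

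It follows that $A_t,V_t,\mathcal I_t$ lie between $cB_t$ and $CB_t$. Replacing $p_0$ by $p$ changes their quadratic forms by at most $C|p-p_0|\|v\|_t^2$. Evaluating them at a consistent estimator thus preserves them up to $\simeq$. Finally, the $e_r$ are $\tilde\eta$-dependent with bounded moments, so $|e|^2=O(t)$ almost surely.

**Lemma 3.** *For a nonrandom vector $a$ and symmetric matrix $Q$, put $F(a,Q)=a^Te+e^TQe-\operatorname{tr}(QS)$.*

*(i) We have $\mathbb EF(a,Q)^2\le C(|a|^2+\|Q\|_F^2)$.*

*(ii) Suppose that, as $t\to\infty$, $|a|+\|Q\|_F=O(1)$, $\|Q\|\to0$, and each fixed coordinate of $a$ tends to zero. Then*

$$
\mathbb Ee^{iF(a,Q)}-\exp[-\tfrac12a^TSa-\operatorname{tr}\{(QS)^2\}]\to0.
$$

*Proof.* Put $\tilde a=O^Ta$ and $\tilde Q=O^TQO$, which preserves the stated norms. In cohort blocks,

$$
F=\sum_j\tilde a_j^T\xi_j+\sum_j\{\xi_j^T\tilde Q_{jj}\xi_j-\operatorname{tr}(\tilde Q_{jj}\Sigma)\}+2\sum_{j<l}\xi_j^T\tilde Q_{jl}\xi_l.
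$$

Within each sum the terms are uncorrelated, which proves (i).

Since $I_j\to\infty$, we can couple the $\xi_j$, independently over $j$, with $N(0,\Sigma)$ vectors at $L^4$ distances $\delta_j\to0$. The resulting change in $F$ has second moment at most

$$
C\sum_j\delta_j^2\Big(|\tilde a_j|^2+\sum_l\|\tilde Q_{jl}\|_F^2\Big).
$$

This tends to zero for the same reason as (S.9). In the Gaussian case, diagonalization gives $F=\sum_j\{c_jz_j+\lambda_j(z_j^2-1)\}$ with independent standard normal $z_j$. Here $\sum c_j^2=a^TSa$, $\sum\lambda_j^2=\operatorname{tr}\{(QS)^2\}$ and $\max|\lambda_j|\to0$. Part (ii) follows by expanding

$$
\log\mathbb Ee^{iF}=\sum_j\Big\{-\tfrac12\log(1-2i\lambda_j)-i\lambda_j-\frac{c_j^2}{2(1-2i\lambda_j)}\Big\}.\qquad∎
$$

The next lemma uses exponential tilting (Daniels, 1954). Fix $\epsilon>0$ such that all coordinates of all $p\in\mathcal P'$ lie in $[2\epsilon,1-2\epsilon]$.

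**Lemma 4.** *Let $n$ have sufficiently large total $N$, and put $x=n/N$ and $\sigma^2(p)=\sum_sx_s\tilde\omega_s(1-\tilde\omega_s)$. There are functions $\kappa_n,\varphi_n$ on $[\epsilon,1-\epsilon]\times\mathcal P'$, bounded with their derivatives of order at most three uniformly in $n$, such that $\kappa_n(x^Tp,p)=1/\sigma^2(p)$ and*

$$
\log f_n(y;p)=-\tfrac12\log N-\frac{(y-n^Tp)^2}{2N}\kappa_n(y/N,p)+\varphi_n(y/N,p)\tag{S.10}
$$

*for all integers $y\in[\epsilon N,(1-\epsilon)N]$.*

*Proof.* Let $K(\tau)=\sum_sx_s\log(1-\tilde\omega_s+\tilde\omega_se^\tau)$. The solution $\tau$ of $K'(\tau)=a$ is smooth in $(a,x,p)$. Put

$$
q_s=\frac{\tilde\omega_se^\tau}{1-\tilde\omega_s+\tilde\omega_se^\tau},\qquad\Phi=\tau a-K(\tau).
$$

For $a=y/N$, we have $f_n(y;p)=e^{-N\Phi}f_n(y;q)$ and $n^Tq=y$. At $a=x^Tp$, both $\Phi$ and $\partial_a\Phi$ vanish, and $\partial_a^2\Phi=1/\sigma^2(p)$. Taylor's formula with integral remainder gives $\Phi=\frac12(a-x^Tp)^2\kappa_n(a,p)$. The bounds on $\kappa_n$ follow by compactness.

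By Fourier inversion, $\sqrt Nf_n(y;q)$ equals the real quantity

$$
G_n(q)=\frac{\sqrt N}{2\pi}\int_{-\pi}^{\pi}\prod_s\chi(q_s,\vartheta)^{Nx_s}\,d\vartheta,\qquad\chi(q,\vartheta)=(1-q+qe^{i\vartheta})e^{-iq\vartheta}.
$$

For $q$ in a compact subset of $(0,1)$, we have $|\chi|\le e^{-c\vartheta^2}$ and $|\partial_q^j\chi|\le C\vartheta^2$ for $1\le j\le3$. A derivative of order $j\le3$ of the integrand is thus at most $C(1+N\vartheta^2)^je^{-c(N-j)\vartheta^2}$. Hence $G_n$ and these derivatives are uniformly bounded. Substituting $\vartheta=z/\sqrt N$ and using dominated convergence gives, uniformly,

$$
G_n(q)-\Big\{2\pi\sum_sx_sq_s(1-q_s)\Big\}^{-1/2}\to0.
$$

So $G_n\ge c$ for large $N$, and we take $\varphi_n(a,p)=\log G_n\{q(a,x,p)\}$. ∎

### S.5 Proofs of Theorems 1(a) and 2

By Hoeffding's inequality, $H_r/N_r\notin[\epsilon,1-\epsilon]$ has probability at most $2e^{-2\epsilon^2N_r}$, which is summable. Thus (S.10) applies almost surely to all but finitely many days. The remaining days contribute a fixed smooth function of $p$. Differentiating (S.10) and using $|e|^2=O(t)$ gives, almost surely for $p_0+u\in\mathcal P'$,

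$$
\begin{aligned}
|\partial_v\ell_H(p_0+u)|&\le C\{(\sqrt t+\|u\|_t)\|v\|_t+(t+\|u\|_t^2)|v|\},\\
|\partial_v^3\ell_H(p_0+u)|&\le Ct^{-1/2}\|v\|_t^3\qquad\text{if }\|u\|_t^2\le t.
\end{aligned}\tag{S.11}
$$

*Proof of Theorem 1(a).* Let $p=p_0+u$. By the Cauchy–Schwarz inequality and Hoeffding's lemma,

$$
\sum_y\{f_{n_r}(y;p)f_{n_r}(y;p_0)\}^{1/2}\le\inf_\tau\{\mathbb E_pe^{\tau H_r}\,\mathbb E_{p_0}e^{-\tau H_r}\}^{1/2}\le e^{-(b_r^Tu)^2/2}.
$$

Days in the same residue class modulo $k$ are independent. Hölder's inequality across the $k$ classes gives

$$
\mathbb E\exp[\{\ell_H(p_0+u)-\ell_H(p_0)\}/(2k)]\le\exp\{-\|u\|_t^2/(2k)\}.
$$

Since $\|u\|_t\le C^t$ on $\mathcal P-p_0$, this set splits into $O(t)$ shells $\{2^j\le1+\|u\|_t<2^{j+1}\}$. Split each shell into $t^{O(1)}$ cells with $\|\cdot\|_t$-diameter at most $2^jt^{-2}$ and Euclidean diameter at most $t^{-2}$. Choose one point from each cell. By Markov's inequality and the Borel–Cantelli lemma, eventually all chosen points satisfy

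$$
\ell_H(p_0+u)-\ell_H(p_0)\le C\log t-\|u\|_t^2.
$$

By (S.11), both $\ell_H$ and $\|u\|_t^2$ vary by at most $Ct^{-1}(1+\|u\|_t^2)$ within a cell. Hence the bound $C\log t-\frac12\|u\|_t^2$ eventually holds throughout $\mathcal P-p_0$. At the maximizer this gives $\|\hat p-p_0\|_t^2=O(\log t)$. The Euclidean rate follows from Lemma 2. ∎

*Proof of Theorem 2(a).* Let $v$ be local, and let $s_r$ and $s_r'$ be the first and second derivatives of $\log f_{n_r}(H_r;p)$ in direction $v$ at $p_0$. Each $f_{n_r}$ is a true marginal likelihood, so $\mathbb Es_r=0$ and $\mathbb Es_r'=-\mathbb Es_r^2$.

Since $f_{n_r}$ is a positive sum of products of binomial probabilities, $|s_r|\le CN_r|v|$ and $|s_r'|\le CN_r^2|v|^2$. The exponentially unlikely event on which (S.10) is unavailable therefore does not affect the moment bounds below. Neither do the finitely many days with small $N_r$.

Where (S.10) applies,

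$$
s_r=e_r(b_r^Tv)\kappa-\tfrac12e_r^2\partial_v\kappa+\partial_v\varphi.
$$

Here the derivatives act on $p$, and the first argument is $a=a_0+e_r/\sqrt{N_r}$ with $a_0=n_r^Tp_0/N_r$. Replacing $a$ by $a_0$ changes $s_r$ by at most $CN_r^{-1/2}(1+|e_r|^3)(|b_r^Tv|+|v|)$. Differentiating the identity $\kappa(x^Tp,p)=1/\sigma^2(p)$ gives

$$
\partial_v\kappa(a_0,p_0)=-\partial_v\sigma_r^2/\sigma_r^4+O(N_r^{-1/2}|b_r^Tv|).
$$

Up to these errors, $s_r$ is a nonrandom constant plus

$$
s_r^0=\frac{e_r\,b_r^Tv}{\sigma_r^2}+\frac{(e_r^2-\sigma_r^2)\,\partial_v\sigma_r^2}{2\sigma_r^4}.
$$

Both $s_r$ and $s_r^0$ have mean zero, so the constant is bounded by the mean size of the errors. Therefore

$$
\mathbb E(s_r-s_r^0)^2\le CN_r^{-1}\{(b_r^Tv)^2+|v|^2\}.
$$

By $\tilde\eta$-dependence and (S.9),

$$
\partial_v\ell_H(p_0)=F(T^{-1}bv,\tfrac12T^{-2}T_v)+o_P(1).
$$

Lemma 3(ii) applies because $|v|=O(t^{-1/2})$, and the variance it gives is $v^TV_tv$. Hence $V_t^{-1/2}\nabla\ell_H(p_0)\to N(0,\mathrm{Id})$.

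For the Hessian, (S.10) gives

$$
-s_r'=(b_r^Tv)^2\kappa-2e_r(b_r^Tv)\partial_v\kappa+\tfrac12e_r^2\partial_v^2\kappa-\partial_v^2\varphi.
$$

We have $\kappa=\sigma_r^{-2}+O(|e_r|N_r^{-1/2})$ and $|b_r^Tv|\le\sqrt{N_r}|v|$. Thus $\operatorname{Var}(s_r')\le C|v|^2\{(b_r^Tv)^2+|v|^2\}$, and $\sum_rs_r'$ has variance $O(1/t)$. Also $\mathbb Ee_r^3\to0$ and $\mathbb Ee_r^4-3\sigma_r^4\to0$, so (S.9) yields

$$
-\sum_r\mathbb Es_r'=\sum_r\mathbb E(s_r^0)^2+o(1)=v^TA_tv+o(1).
$$

It follows that $-\nabla^2\ell_H(p_0)\simeq A_t$ in probability. By (S.11) and Theorem 1(a), this holds uniformly on the segment from $p_0$ to $\hat p$. Expanding the score equation and using (S.1) gives $\|\hat p-p_0\|_t=O_P(1)$ and

$$
V_t(\hat p)^{-1/2}A_t(\hat p)(\hat p-p_0)=V_t^{-1/2}\nabla\ell_H(p_0)+o_P(1).\qquad∎
$$

*Proof of Theorem 2(b).* The leading term in (S.8) is $\mathcal F_\infty$-measurable, and part (a) holds conditionally on $\mathcal F_\infty$. By bounded convergence, the joint characteristic function factorizes in the limit. Conditioning on $I_t>0$ gives the same limit, since $\mathbf 1\{I_t>0\}\to\mathbf 1_{\mathcal E_{none}}$ almost surely by Lemma 1. ∎

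### S.6 Proof of Theorem 3

*Step 1: the Gaussian criterion.* Since $c\,\mathrm{Id}\le S\le\mathrm{Id}$, the banded matrices $P_l=\sum_{j=0}^l(\mathrm{Id}-S)^j$ satisfy

$$
\|S^{-1}-P_l\|\le C(1-c)^l.\tag{S.12}
$$

For local $v$, it follows that each fixed coordinate of $S^{-1}bv$ tends to zero. Direct differentiation gives

$$
\begin{aligned}
\partial_v\ell_G(p_0)&=F(S^{-1}bv,\tfrac12S^{-1}S_vS^{-1}),\\
\partial_v^2\ell_G(p_0)&=-v^T\mathcal I_tv+F\{2\,\partial_v(S^{-1})\,bv,\,-\tfrac12\partial_v^2(S^{-1})\}.
\end{aligned}\tag{S.13}
$$

By Lemma 3(ii), $\Delta_t\to N(0,\mathrm{Id})$. By Lemma 3(i), the last term in (S.13) is $O_P(t^{-1/2})$. The third derivative of $\ell_G$ satisfies the second bound in (S.11), because the derivatives of $S$ and $S^{-1}$ have bounded operator norm. Since $\|\hat p-p_0\|_t=O_P(1)$, expanding $\nabla\ell_G(\hat p)$ in (3.1) gives

$$
\mathcal I_t(\hat p)^{1/2}(\check p-p_0)=\Delta_t+o_P(1).
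$$

It remains to prove (3.2). Put $v=\mathcal I_t^{-1/2}\alpha_t$ and $p_t=p_0+v$.

*Step 2: separating the early cohorts.* Let $r_t=\lfloor\log\log t\rfloor$. A star denotes a quantity computed after deleting all cohorts $j<r_t$. The observed admissions are a function of the deleted cohorts and of $H^*=(H_r^*)_{r_t\le r\le t}$, and these two are independent.

The Kullback–Leibler divergence between the laws of the deleted cohorts under $p_0$ and $p_t$ is at most $C|v|^2\sum_{j<r_t}I_j\to0$. Their likelihood ratio therefore tends to one. We also have $|b^*v|=O(1)$, and we claim that

$$
\partial_v\ell_G^*(p_0)=\alpha_t^T\Delta_t+o_P(1),\qquad v^T\mathcal I_t^*v=|\alpha_t|^2+o(1).\tag{S.14}
$$

To see this, replace $S^{-1}$ and $(S^*)^{-1}$ by their approximations (S.12). By Lemma 3(i), this changes each score in $L^2$, and each information, by $O\{(1-c)^l\}$. For fixed $l$, the starred and unstarred expressions then agree except in terms with indices at most $r_t+Cl$. The coefficients of those terms have total norm $O(C^{r_t}|v|)=o(1)$. Letting $t\to\infty$ and then $l\to\infty$ proves (S.14).

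*Step 3: Gaussian approximation of the late cohorts.* We smooth the multinomial counts with uniform noise, as in Carter (2002), but arrange for the extra noise to cancel in each daily total. Let $U_{j,s}$ be independent and uniform on $(-\frac12,\frac12)$ for $j\ge r_t$, and zero for $j<r_t$. For $r_t\le j\le t$, put

$$
\tilde h_{j,s}=h_{j,s}+U_{j,s}\quad(s\ge1),\qquad\tilde h_{j,0}=h_{j,0}+U_{j,0}-\sum_{s=1}^{\tilde\eta}U_{j-s,s}.
$$

The resulting daily totals are $\tilde H_r=H_r^*+U_{r,0}$. Rounding recovers $H^*$, so $\tilde H$ and $H^*$ have the same likelihood ratios.

The earlier vectors $\tilde h_i$, $i<j$, determine their $U_{i,s}$ for $s\ge1$. Given them, the density of $\tilde h_j$ at $y$ is a multinomial probability at a lattice point within bounded distance of $y$. Put $z=(y-I_jp)/\sqrt{I_j}$. By Stirling's formula, the log ratio of this density to the $N\{I_jp,I_j\Sigma(p)\}$ density is

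$$
O\{(1+|z|^3)/\sqrt{I_j}\}\qquad\text{for }|z|\le I_j^{1/6}.
$$

Both laws give mass $O(1/I_j)$ to the complement of this region. Their Hellinger affinity is thus at least $1-C/I_j$, uniformly in $p\in\mathcal P$ and in the earlier vectors. Integrating successively, the joint affinity is at least

$$
\prod_{j\ge r_t}(1-C/I_j)\to1.
$$

Let $\tilde f_p$ be the density of $\tilde H$, and let $g_p$ be the Gaussian density with the mean and covariance of $H^*$. Passing to daily totals cannot increase total variation distance, so

$$
\sup_{p\in\mathcal P}\int|\tilde f_p-g_p|\to0.\tag{S.15}
$$

*Step 4: the exact likelihood ratio.* Up to a constant, $\log g_p$ is $\ell_G^*(p)$ evaluated at $\tilde H$. Under $g_{p_0}$, the derivative bounds of Step 1 give

$$
\log(g_{p_t}/g_{p_0})=\partial_v\ell_G^*(p_0;\tilde H)-\tfrac12v^T\mathcal I_t^*v+o_P(1)=O_P(1).
$$

By (S.15), $(\tilde f_p-g_p)/g_{p_0}\to0$ in $g_{p_0}$-probability for both $p=p_0$ and $p=p_t$. The same expansion therefore holds for $\log(\tilde f_{p_t}/\tilde f_{p_0})$. By (S.15) again, it also holds under the true law.

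Replacing $\tilde H$ by $H^*$ changes $e^*$ by a vector of squared length at most $\sum_{r\ge r_t}1/I_r=o(1)$. In the score, the linear coefficient has norm $O(1)$ and the quadratic coefficient has operator norm $O(t^{-1/2})$. Since $|e^*|=O_P(\sqrt t)$, the score changes by $o_P(1)$.

Let $\mathcal L_t$ be the likelihood ratio of the deleted cohorts together with $H^*$. Step 2 now gives

$$
\mathcal L_t-Y_t\xrightarrow{P}0,\qquad Y_t=\exp(\alpha_t^T\Delta_t-\tfrac12|\alpha_t|^2).
$$

We have $\mathbb E\mathcal L_t=1$, and every subsequential limit in distribution is lognormal with mean one. Hence $\mathcal L_t$ is uniformly integrable. The observed likelihood ratio is $\mathbb E(\mathcal L_t\mid H_0,\dots,H_t)$, and $Y_t$ is a function of these observations. Thus, for every $K$,

$$
\mathbb E\big|L_t(p_t)/L_t(p_0)-\min(Y_t,K)\big|\le\mathbb E|\mathcal L_t-\min(Y_t,K)|.
$$

The right side tends to zero as $t\to\infty$ and then $K\to\infty$. Since $\log Y_t$ is tight, (3.2) follows. ∎
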